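# Entropy Power Inequalities and One-Bit Matching for ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) is usually carried out by maximizing a likelihood in which the source densities are fixed guesses. The one-bit-matching conjecture asserts that the guesses only need to be right about how many sources are super-Gaussian and how many are sub-Gaussian. It has been supported by local stability analysis and by truncated cumulant expansions. We study the global optimum of the exact likelihood, with the two types understood in the strong sense that the log-density is convex or concave in the squared variable. We prove the conjecture in every dimension and for every mix of the two types, provided that the super-Gaussian guesses have sigmoidal scores, such as tanh, and the sub-Gaussian guesses have power scores, such as the cube. If at most one source is sub-Gaussian, the super-Gaussian guesses can be arbitrary. Counterexamples show that neither restriction on the scores can be dropped. The main tool is an entropy power inequality for the cross entropy with respect to a fixed, wrong density.

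## 1. Introduction

Many measurements are superpositions of unrelated signals. An electrode on the scalp records brain activity together with eye blinks and mains interference, and a microphone records several speakers at once. The distributions of these signals are rarely known. We may know that speech is spiky and that an interfering signal is bounded, but little more. A practical separation method has to work with such coarse information.

We consider the ICA model $x=As$, where $A$ is an unknown invertible $n\times n$ matrix and the sources $s_1,\dots,s_n$ are independent. Infomax (Bell and Sejnowski, 1995; Cardoso, 1997) and its relatives fix a model density for each output and maximize the resulting likelihood over the unmixing matrix. The model densities are almost always wrong. Xu et al. (1998) conjectured that this does no harm as long as models and sources can be paired so that the signs of their kurtoses agree. This is the *one-bit-matching conjecture*. It is the rationale for algorithms that choose between just two nonlinearities (Douglas et al., 1997; Lee et al., 1999).

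Several partial results support the conjecture. Amari et al. (1997) gave conditions under which a separating matrix is a *local* optimum. Liu et al. (2004), Ma et al. (2005), and Xu (2007) proved global statements for a simplified objective that retains only skewness and kurtosis. For the likelihood itself, Ge and Ma (2010) observed spurious maxima numerically, and Gouriéroux et al. (2017) proved consistency under a separate identification assumption. Benveniste et al. (1980) replaced the sign of the kurtosis by a condition on the shape of the density, and obtained a global result for extracting one output from identically distributed sources. Palmer et al. (2010) extended that theorem and named the conditions *strong* sub- and super-Gaussianity. Global guarantees are also available for other criteria, based on cumulants (Comon, 1994), nonparametric likelihood (Samworth and Yuan, 2012), or optimal transport (Jha et al., 2026).

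These results leave open whether the *global* maximizer of the exact, misspecified likelihood separates the sources. This is the property that decides whether the estimator is consistent. Kurtosis signs cannot ensure it, as a simple example in Section 4 shows, so we read the conjecture with the strong notions. Our first contribution is a proof of the conjecture for sigmoidal and power scores, a family that contains the usual pair of tanh and cube (Theorem 8). The dimension is arbitrary, both types may be present, and all source and model densities may differ. When all sources are super-Gaussian, which is the setting of Infomax, the result holds for every super-Gaussian model. To our knowledge, no global guarantee was known for the fixed-density likelihood over these classes.

Our second contribution is to show that the conjecture is false without restrictions on the scores, even in the strong sense (Theorem 11). Table 1 summarizes the two results.

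In Section 2, we define the classes of sources and models and prove the entropy power inequality. In Section 3, we combine it with Gaussian replacement and the assignment problem to prove the matching theorem. Section 4 contains the counterexamples, and Section 5 concludes.

**Table 1:** Does every global optimum separate the sources when the types are matched in the strong sense?

| Sub-Gaussian sources | Super-Gaussian models | Sub-Gaussian models | Answer |
|---|---|---|---|
| none | arbitrary | none | yes (Theorem 8) |
| one | arbitrary | power | yes (Theorem 8) |
| any number | sigmoidal | power | yes (Theorem 8) |
| two | none | arbitrary | not always (Theorem 11a) |
| two | arbitrary | power | not always (Theorem 11b) |

## 2. Sources, models, and their entropy powers

We first write down the objective and define the two types, for sources and then for models. We then show that the loss of a super-Gaussian model is concave when squared weight is moved from one super-Gaussian source to another (Theorem 3). The entropy power inequality is a corollary.

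### 2.1 Likelihood with fixed model densities

Let the $i$th model density be proportional to $e^{-G_i}$. We call $G_i$ the *model* and $G_i'$ its *score*. For an unmixing matrix $B$, let $W=BA$ have rows $w_1^\top,\dots,w_n^\top$. Up to a constant, the expected negative log-likelihood is

$$
L(W)=\sum_{i=1}^n \mathbb E\,G_i(w_i^\top s)-\log|\det W|. \tag{1}
$$

We minimize $L$ over invertible matrices and allow the value $+\infty$. A matrix is *separating* if it has exactly one nonzero entry in each row and column.

Throughout, all random variables have finite variance, and the sources are scaled to have variance one. The letters $Z,Z_1,Z_2,\dots$ denote standard Gaussian variables independent of each other and of everything else.

### 2.2 Strongly super-Gaussian and sub-Gaussian sources

Let $X$ have a density of the form $q(t^2)$. We say that $X$ is

- *strongly super-Gaussian* if $q:[0,\infty)\to(0,\infty)$ is continuous and log-convex;
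- *strongly sub-Gaussian* if $q:[0,\infty)\to[0,\infty)$ is nonincreasing and log-concave.

Both classes are closed under nonzero scaling, and both contain the centered Gaussians. In the first class, integrability forces $q$ to be strictly decreasing, and log-convexity then makes it strictly convex. In the second class, all moments are finite. All these densities are bounded, symmetric, and unimodal. By Wintner's theorem, so are their convolutions.

**Example 1 (Super-Gaussian sources).** The first class contains the Laplace, logistic, and Student densities, the densities proportional to $e^{-|t|^\alpha}$ with $0<\alpha<2$, and all Gaussian scale mixtures with a bounded density, subject to finite variance. It also contains Huber's density, which is not a scale mixture.

**Example 2 (Sub-Gaussian sources).** The second class contains the uniform and symmetrically truncated Gaussian densities, and the densities proportional to $e^{-|t|^\alpha}$ with $\alpha>2$ or to $(1-t^2)_+^\alpha$ with $\alpha>0$.

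A function that is concave in a squared variable is an infimum of weighted quadratics, with offsets given by its concave conjugate (Palmer et al., 2006; Tomioka and Suzuki, 2010). A strongly super-Gaussian density is therefore an upper envelope of Gaussian functions:

$$
q(x)=\sup_{y\ge0}e^{-xy+\gamma(y)},\qquad \gamma(y)=\inf_{x\ge 0}\bigl(xy+\log q(x)\bigr). \tag{2}
$$

### 2.3 Super-Gaussian models and power models

Let $\mathcal G$ be the set of functions $G(t)=g(t^2)$, where $g$ is continuous, concave, nondecreasing, and not affine on $[0,\infty)$. Every such function can be written as

$$
G(t)=G(0)+bt^2+\int_{(0,\infty)}\min(t^2,r^2)\,\mu(dr), \tag{3}
$$

with $b\geq 0$ and a nonzero positive measure $\mu$. A *super-Gaussian model* is a function $G\in\mathcal G$ for which $e^{-G}$ is integrable. It is *sigmoidal* if $G'$ exists and is concave on $(0,\infty)$. A *power model* is $G(t)=|t|^p$ with $p>2$.

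**Example 3 (Sigmoidal models).** The model $\log\cosh t$, Huber's function, and $|t|^\alpha$ with $1\le\alpha<2$ are sigmoidal. The first is the usual choice in Infomax.

**Example 4 (Student models).** The model $\nu\log(1+t^2)$ with $\nu>1/2$ is super-Gaussian but not sigmoidal. Ablin et al. (2019) give descent algorithms for (1) with super-Gaussian models.

For a variable $X$ with a bounded density, we define its cross entropy at the best scale and the corresponding *entropy power*:

$$
H_G(X)=\inf_{\lambda>0}\bigl(\mathbb E\,G(\lambda X)-\log\lambda\bigr),\qquad N_G(X)=e^{2H_G(X)-2H_G(Z)}. \tag{4}
$$

Thus $N_G(aX)=a^2N_G(X)$ and $N_G(Z)=1$. For a power model, direct calculation gives

$$
N_G(X)=\bigl(\mathbb E|X|^p/\mathbb E|Z|^p\bigr)^{2/p},
$$

and the infimum in (4) is attained if the moment is finite.

The infimum is also finite and attained for a super-Gaussian model. Indeed, $e^{-G}$ is monotone and integrable on $(0,\infty)$, so $te^{-G(t)}\to0$ as $t\to\infty$. Hence $\Gamma(t)=G(t)-\log|t|$ is bounded below and tends to infinity as $|t|\to0$ and as $|t|\to\infty$. The expression in (4) equals $\mathbb E\,\Gamma(\lambda X)+\mathbb E\log|X|$. It is continuous in $\lambda$, and by Fatou's lemma it tends to infinity at both ends of $(0,\infty)$.

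### 2.4 An entropy power inequality for super-Gaussian models

For $v_0<v_1$, we denote the error of the trapezoid rule by

$$
\Delta(f;v_0,v_1)=\frac{v_1-v_0}{2}\bigl(f(v_0)+f(v_1)\bigr)-\int_{v_0}^{v_1}f(v)\,dv .
$$

If $f$ is continuous and convex, then $\Delta\ge0$, with equality only if $f$ is affine on $[v_0,v_1]$. The second derivatives that we need are exactly such errors. The following identities are verified in Appendix A.

**Lemma 1.** *(a) Let $q$ be continuous on $[0,\infty)$, let $r>0$, and define $k$ by $k(t^2)=\int(r^2-(z-t)^2)_+\,q(z^2)\,dz$. For $t>0$,*

$$
4t^3\,k''(t^2)=\Delta\bigl(q;(t-r)^2,(t+r)^2\bigr).
$$

*(b) Let $Q$ be continuous on $[-1,1]$, let $0<\beta<\pi$, and define $k$ by $k(\cos a)=\int_0^{2\pi}(\cos(\theta-a)-\cos\beta)_+\,Q(\cos\theta)\,d\theta$. For $0<a<\pi$,*

$$
\sin^3\!a\;k''(\cos a)=\Delta\bigl(Q;\cos(a+\beta),\cos(a-\beta)\bigr).
$$

The first identity shows that $\mathcal G$ is preserved by adding super-Gaussian noise.

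**Lemma 2.** *If $G\in\mathcal G$ and $V$ is a finite sum of independent strongly super-Gaussian variables, then $t\mapsto\mathbb E\,G(t+V)$ belongs to $\mathcal G$.*

**Proof.** By induction, it suffices to treat one summand, with density $q(t^2)$. We have $\mathbb E\min((t+V)^2,r^2)=r^2-k(t^2)$, with $k$ as in Lemma 1(a). Since $q$ is strictly convex, $k''>0$. By (3), $\mathbb E\,G(t+V)$ is a strictly concave function of $t^2$. It is continuous by dominated convergence. It is nondecreasing in $t^2$ because it is concave and bounded below on a half-line. ∎

The second identity gives the main result of this section.

**Theorem 3.** *Let $G\in\mathcal G$. Let $X$ and $Y$ be strongly super-Gaussian, and let $V$ be a finite, possibly empty, sum of such variables, all independent. Then*

$$
F(u)=\mathbb E\,G\bigl(\sqrt u\,X+\sqrt{1-u}\,Y+V\bigr)
$$

*is concave on $[0,1]$. It is strictly concave if $X$ is not Gaussian.*

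**Proof.** By Lemma 2 we may assume $V=0$. Since $F$ is continuous, it suffices to work on $(0,1)$. Put $S_u=\sqrt uX+\sqrt{1-u}\,Y$. The second moment of $S_u$ is affine in $u$, and $\min(t^2,r^2)=t^2-(t^2-r^2)_+$. In view of (3), we need to show that $\mathbb E(S_u^2-r^2)_+$ is convex in $u$ for each $r>0$, and strictly convex if $X$ is not Gaussian.

Write $\sqrt u=\cos(a/2)$ with $0<a<\pi$, so that $\cos a=2u-1$. In the polar coordinates $(X,Y)=R(\cos(\theta/2),\sin(\theta/2))$, we have

$$
S_u^2=\tfrac12R^2\bigl(1+\cos(\theta-a)\bigr).
$$

If $q_1(t^2)$ and $q_2(t^2)$ are the densities of $X$ and $Y$, their joint density at this point is $Q_R(\cos\theta)$, where

$$
Q_R(v)=q_1\bigl(\tfrac12R^2(1+v)\bigr)\,q_2\bigl(\tfrac12R^2(1-v)\bigr).
$$

By (2), $Q_R$ is a supremum of exponentials of affine functions of $v$. Hence it is log-convex, and in particular convex. For $R>r$, define $\beta\in(0,\pi)$ by $\cos(\beta/2)=r/R$. Then

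$$
\mathbb E(S_u^2-r^2)_+=\int_r^\infty \frac{R^3}{2}\,k_R(2u-1)\,dR, \tag{5}
$$

where $k_R$ is the function in Lemma 1(b) for $Q_R$ and $\beta$. That lemma gives $k_R''\ge0$, which proves convexity.

For strictness, fix $a$ and suppose that $k_R''(\cos a)=0$ for every $R>r$. Then $Q_R$ is affine on $[\cos(a+\beta),\cos(a-\beta)]$. A positive function that is both affine and log-convex is constant. The logarithms of the two factors of $Q_R$ are convex and have a constant sum on this interval, so each is affine there. With $z=\sqrt{R^2-r^2}$, this says that $\log q_1$ is affine on

$$
\Bigl(\bigl(r\cos\tfrac a2-z\sin\tfrac a2\bigr)^2,\ \bigl(r\cos\tfrac a2+z\sin\tfrac a2\bigr)^2\Bigr).
$$

These open intervals cover $(0,\infty)$: the one with $z\sin\frac a2=\max(\sqrt x,\,r\cos\frac a2)$ contains $x$. Thus $\log q_1$ is affine, and $X$ is Gaussian.

Consequently, if $X$ is not Gaussian, then for each $a$ the continuous function $R\mapsto k_R''(\cos a)$ is positive on some interval. The gap between a chord of $k_R$ and $k_R$ itself is the integral of $k_R''$ against a positive kernel. By Tonelli's theorem, the corresponding gap for (5) is positive. ∎

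Note that for Gaussian scale mixtures, concavity follows by conditioning on the scales (see Eskenazis et al., 2018a). Theorem 3 needs only the envelope (2).

**Corollary 4 (Entropy power inequality).** *Let $G$ be a super-Gaussian model, and let $X_1,\dots,X_m$ be independent and strongly super-Gaussian. For positive $u_1,\dots,u_m$ with sum one,*

$$
\mathbb E\,G\Bigl(\sum_j\sqrt{u_j}\,X_j\Bigr)\ge\sum_ju_j\,\mathbb E\,G(X_j). \tag{6}
$$

*Moreover,*

$$
N_G\Bigl(\sum_jX_j\Bigr)\ge\sum_jN_G(X_j). \tag{7}
$$

*Both inequalities are strict if $m\ge2$ and some $X_j$ is not Gaussian.*

**Proof.** The case $m=1$ is trivial. For $m\ge2$, let $X_1$ be a non-Gaussian term if there is one, and put $\tau=u_1+u_2$. Apply Theorem 3 with $X=\sqrt\tau X_1$, $Y=\sqrt\tau X_2$, $V=\sum_{j\ge3}\sqrt{u_j}X_j$, and $u=u_1/\tau$. We get $F(u)\ge uF(1)+(1-u)F(0)$, strictly if $X_1$ is not Gaussian. Each of $F(0)$ and $F(1)$ involves $m-1$ terms, so (6) follows by induction.

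For (7), take $u_j=N_G(X_j)/\sum_lN_G(X_l)$, and let $\lambda$ attain the infimum in (4) for $\sum_jX_j$. Applying (6) to the variables $\lambda X_j/\sqrt{u_j}$ gives

$$
H_G\Bigl(\sum_jX_j\Bigr)\ge\sum_ju_j\Bigl(H_G(X_j)-\tfrac12\log u_j\Bigr)=H_G(Z)+\tfrac12\log\sum_jN_G(X_j).
$$

The inequality is strict whenever (6) is. ∎

The passage from (6) to (7) is the one used for Shannon entropy by Lieb (1978). Theorem 3 also yields a statement of the kind studied by Benveniste et al. (1980) and Palmer et al. (2010), with no relation assumed between the source densities.

**Corollary 5 (Extraction of one source).** *Let $G\in\mathcal G$, and let all sources be strongly super-Gaussian, with at most one Gaussian. Every local minimizer of $\mathbb E\,G(w^\top s)$ on the unit sphere has exactly one nonzero entry.*

**Proof.** If $w_j$ and $w_l$ are nonzero, vary them while keeping $w_j^2+w_l^2$ fixed. By Theorem 3, the objective is strictly concave in $w_j^2$, so $w$ is not a local minimizer. ∎

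## 3. One-bit matching

When both types are present, each output can contain sources whose type differs from that of its model. We show that replacing these sources by Gaussians can only lower the loss. This bounds the entropy power of each output from below by a weighted sum of squares, and the minimization of (1) becomes an assignment problem.

### 3.1 Replacing a source by a Gaussian

The two lemmas of this subsection use classical tools: the crossing criterion of Karlin and Novikoff (1963), averaging over uniform variables as in Latała and Oleszkiewicz (1995), and the concavity lemma of Hanner (1956). Eskenazis et al. (2018b) use related arguments to compare moments. We include proofs because we need the equality cases.

**Lemma 6.** *Let $X$ be non-Gaussian, let $p\ge2$, and let $Y$ be a centered Gaussian with $\mathbb E|Y|^p=\mathbb E|X|^p<\infty$. Let $\psi$ be continuous and concave on $[0,\infty)$, with at most polynomial growth. If $X$ is strongly sub-Gaussian, then*

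$$
\mathbb E\,\psi(|X|^p)\ge\mathbb E\,\psi(|Y|^p).
$$

*If $X$ is strongly super-Gaussian, the inequality is reversed, and the left side may be $-\infty$. In both cases it is strict unless $\psi$ is affine.*

**Proof.** In the sub-Gaussian case, let $D$ be the density of $X$ minus that of $Y$, restricted to $(0,\infty)$. Then $\int D=\int t^pD=0$, and $D$ is not zero almost everywhere. The logarithm of the density ratio is concave in $t^2$. Hence there are $0\le a<b\le\infty$ with $D>0$ on $(a,b)$ and $D<0$ outside $[a,b]$.

The function $D$ must change sign. If it did so only once, at a point $c$, then $(t^p-c^p)D(t)$ would have constant sign and zero integral, which is impossible. Thus $0<a<b<\infty$. Let $\ell$ be the affine function that agrees with $\psi$ at $a^p$ and $b^p$. By concavity, $(\psi-\ell)(t^p)D(t)\ge0$ for all $t$, and this product vanishes almost everywhere only if $\psi=\ell$. Integrating proves the claim. In the super-Gaussian case, apply the same argument to $-D$. ∎

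**Lemma 7.** *Let $V$ be zero or have a symmetric unimodal density, and suppose that $\Psi(t)=\mathbb E\,G(t+V)$ is finite.*

*(a) If $G$ is sigmoidal, then $\Psi$ is a concave, non-affine function of $t^2$.*

*(b) If $G(t)=|t|^p$ with $p>2$, then $\Psi$ is a convex, non-affine function of $t^2$.*

*(c) If $G(t)=|t|^p$ with $p>2$, then $\Psi$ is a concave function of $|t|^p$, strictly so unless $V=0$.*

**Proof.** The case $V=0$ is immediate. Otherwise $V$ is a mixture of uniform variables on intervals $[-\rho,\rho]$. A mixture of concave non-affine functions is concave and non-affine, and likewise for convex functions. For (a) and (b) we may therefore fix $\rho>0$. Then $\Psi'(t)=(G(t+\rho)-G(t-\rho))/(2\rho)$, so $\Psi'(0)=0$. With $\phi=G'$,

$$
2\rho\,\Psi''(t)=
\begin{cases}
\phi(\rho+t)+\phi(\rho-t), & 0<t<\rho,\\
\phi(t+\rho)-\phi(t-\rho), & t>\rho.
\end{cases}
$$

In case (a), $\phi$ is concave and nonnegative. Both expressions are nonincreasing, and the jump at $\rho$ is $-2\phi(0+)\le0$. Hence $\Psi'$ is concave and $\Psi'(t)/t$ is nonincreasing, which is concavity of $\Psi$ in $t^2$. Furthermore, $\Psi''(0+)=\phi(\rho)/\rho$, while $\Psi''(\infty)=b:=\lim_{t\to\infty}\phi(t)/t$. The function $\phi(t)-bt$ is concave, nonnegative, and not identically zero, so it is positive at $\rho$. Thus $\Psi$ is not affine in $t^2$.

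In case (b), $\phi$ is convex and $\phi(0+)=0$, so the monotonicities are reversed. The function is not affine in $t^2$ because $\Psi(t)\ge|t|^p$.

For (c), fix $v>0$. The derivative of $|x^{1/p}+v|^p+|x^{1/p}-v|^p$ with respect to $x>0$ is

$$
(1+z)^{p-1}+\operatorname{sgn}(1-z)\,|1-z|^{p-1},\qquad z=vx^{-1/p}.
$$

This is strictly increasing in $z$, since $(1+z)^{p-2}>|1-z|^{p-2}$. It is therefore strictly decreasing in $x$. Averaging over $v=|V|$ completes the proof. ∎

### 3.2 Global optima of the likelihood

We can now state the main theorem. We abbreviate $H_{G_i}$ and $N_{G_i}$ by $H_i$ and $N_i$.

**Theorem 8 (One-bit matching).** *Let $0\le m\le n$. Let $s_1,\dots,s_m$ be strongly super-Gaussian and $s_{m+1},\dots,s_n$ strongly sub-Gaussian, with at most one Gaussian source. Let $G_1,\dots,G_m$ be super-Gaussian models and $G_{m+1},\dots,G_n$ power models. If $n-m\ge2$, assume that $G_1,\dots,G_m$ are sigmoidal.*

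*Then $L$ attains its minimum, and every minimizer is separating. The minimum is*

$$
\min_\pi\sum_{i=1}^nH_i(s_{\pi(i)}),
$$

*where $\pi$ ranges over the permutations that preserve $\{1,\dots,m\}$.*

**Proof.** Call a pair $(i,j)$ *matched* if $i,j\le m$ or $i,j>m$. Define

$$
c_{ij}=\begin{cases}N_i(s_j)&\text{if $(i,j)$ is matched},\\ 1&\text{otherwise.}\end{cases}
$$

We have $0<c_{ij}\le1$. Indeed, Lemma 6 with equal variances gives $\mathbb E\,G_i(\lambda s_j)\le\mathbb E\,G_i(\lambda Z)$ for every matched pair and every $\lambda$.

*Step 1: a bound for each output.* We claim that for every $i$ and every $w\ne0$,

$$
N_i(w^\top s)\ge\sum_jc_{ij}w_j^2, \tag{8}
$$

and that the inequality is strict if $w$ has at least two nonzero entries. We consider only sources with $w_j\neq0$.

Let $i\le m$, and let $\lambda$ attain the infimum in $H_i(w^\top s)$. Replace the sources $s_j$ with $j>m$ by $Z_j$, one at a time. At each step, let $V$ be the sum of the other terms, multiplied by $\lambda$. The function $t\mapsto\mathbb E\,G_i(t+V)$ is concave and non-affine in $t^2$. This follows from Lemma 2 if $n-m=1$, and from Lemma 7(a) if $n-m\ge2$. By Lemma 6, each replacement of a non-Gaussian source strictly lowers the expected loss at scale $\lambda$. Together with Corollary 4, this gives

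$$
N_i(w^\top s)\ \ge\ N_i\Bigl(\sum_{j\le m}w_js_j+\sum_{j>m}w_jZ_j\Bigr)\ \ge\ \sum_jc_{ij}w_j^2 .
$$

If at least two sources are present, one of them is not Gaussian. It makes the first inequality strict if its index exceeds $m$, and the second otherwise.

Now let $i>m$ and $G_i(t)=|t|^p$. If $\mathbb E|w^\top s|^p=\infty$, the claim is trivial. Otherwise every source present has a finite $p$th moment, by Jensen's inequality. First replace each $s_j$ with $j\le m$ by $Z_j$. By Lemmas 7(b) and 6, the $p$th moment of the sum does not increase. Next replace each $s_j$ with $j>m$ by $\sqrt{c_{ij}}\,Z_j$, which has the same $p$th absolute moment. By Lemmas 7(c) and 6, the $p$th moment of the sum again does not increase. The final sum is Gaussian with variance $\sum_jc_{ij}w_j^2$, which proves (8). If at least two sources are present, the replacement of a non-Gaussian one is strict.

*Step 2: an assignment problem.* Let $c^*=\min_\pi\prod_ic_{i\pi(i)}$, where $\pi$ ranges over all permutations. By linear programming duality for the assignment problem with costs $\log c_{ij}$, there are positive numbers $\alpha_i$ and $\beta_j$ with

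$$
\alpha_i\beta_j\le c_{ij},\qquad\prod_i\alpha_i\prod_j\beta_j=c^*.
$$

Hadamard's inequality for the matrix $(\sqrt{\alpha_i\beta_j}\,W_{ij})$ gives

$$
\prod_i\sum_jc_{ij}W_{ij}^2\ \ge\ \prod_i\sum_j\alpha_i\beta_jW_{ij}^2\ \ge\ c^*(\det W)^2 .
$$

Put $C=\sum_iH_i(Z)$. By (4) and (8),

$$
L(W)\ \ge\ C+\frac12\sum_i\log N_i(w_i^\top s)-\log|\det W|\ \ge\ C+\frac12\log c^*. \tag{9}
$$

An invertible matrix that is not separating has a row with two nonzero entries. For such a matrix the last inequality is strict.

*Step 3: the bound is attained.* Take a permutation that attains $c^*$, and keep its matched pairs. Among the remaining rows and columns, equally many of each have index at most $m$. We can therefore pair them again using matched pairs only. This replaces factors equal to one by factors at most one, so the resulting permutation $\pi$ also attains $c^*$. Let $W$ have the entry $\lambda_i$ in position $(i,\pi(i))$ and zeros elsewhere, where $\lambda_i$ attains $H_i(s_{\pi(i)})$. Then

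$$
L(W)=\sum_iH_i(s_{\pi(i)})=C+\tfrac12\log c^*.
$$

Together with (9), this proves the theorem. ∎

Superadditive functionals are a classical source of separation criteria (Huber, 1985; Pham, 2001). In (1), each output has its own functional, and the assignment problem is what makes them comparable.

Theorem 8 supplies the identification step that a consistency proof needs.

**Corollary 9 (Consistency).** *In Theorem 8, suppose that $G_1,\dots,G_m$ are sigmoidal and that all sources have finite moments of the orders used by the power models. Let $\hat B_K$ maximize the likelihood of $K$ independent copies of $x$. Almost surely, the distance from $\hat B_KA$ to the set of minimizers of $L$, all of which are separating, tends to zero.*

**Proof.** Let $L_K$ be the empirical version of (1). By the uniform law of large numbers, almost surely $L_K\to L$ uniformly on compact sets of invertible matrices. For the same reason, the empirical mean of $|w^\top s|$ is eventually bounded away from zero on the unit sphere. Every $G_i$ grows at least linearly. Hence, for some $c,c'>0$ and all large $K$,

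$$
L_K(W)\ge c\sum_i\|w_i\|-c'-\log|\det W|.
$$

By Hadamard's inequality, the sublevel sets of the right side are compact sets of invertible matrices. Thus minimizers of $L_K$ eventually exist and lie in one such set. By uniform convergence, each of their limit points minimizes $L$. ∎

Many algorithms whiten the data and then restrict $W$ to be orthogonal. The result carries over when the sub-Gaussian scores are cubic.

**Corollary 10 (Whitened data).** *In Theorem 8, suppose that $G_i(t)=t^4$ for $i>m$. Every minimizer of $L$ over the orthogonal matrices is a signed permutation matrix.*

**Proof.** Let $e_{ij}=\mathbb E\,G_i(s_j)$ for matched pairs and $e_{ij}=\mathbb E\,G_i(Z)$ otherwise. For a unit vector $w$, we have

$$
\mathbb E\,G_i(w^\top s)\ge\sum_je_{ij}w_j^2,
$$

strictly if $w$ has two nonzero entries. For $i\le m$, this follows as in Step 1, with (6) in place of (7). For $i>m$, it follows from $\mathbb E(w^\top s)^4=3+\sum_j\kappa_jw_j^4$, where $\kappa_j=\mathbb Es_j^4-3$. By Lemma 6, a non-Gaussian source has $\kappa_j>0$ if $j\le m$ and $\kappa_j<0$ if $j>m$.

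The matrix $(W_{ij}^2)$ is doubly stochastic. By Birkhoff's theorem, $L(W)\ge\min_\pi\sum_ie_{i\pi(i)}$, strictly unless $W$ is separating. Since $e_{ij}\le\mathbb E\,G_i(Z)$, the argument of Step 3 shows that a permutation matrix attains this bound. ∎

## 4. Counterexamples

We now examine the hypotheses of Theorem 8. We say that *matching fails* if the infimum of $L$ over separating matrices is strictly larger than its infimum over all invertible matrices.

First, kurtosis signs cannot replace the strong notions. Take $G_1=G_2=|t|$, a model with positive kurtosis. Let the two sources be uniform on $[-1,1]$; their scale is immaterial here. We have $\mathbb E|s_1|=1/2$ and $\mathbb E|s_1\pm s_2|=2/3$. After optimizing the scales of the rows, separating matrices give $2+\log(1/4)$, whereas the rows $(1,1)$ and $(1,-1)$ give the smaller value $2+\log(2/9)$. Now multiply each source, independently and with probability $\varepsilon$, by $\varepsilon^{-1/3}$. As $\varepsilon\to0$, the kurtoses tend to $+\infty$, while the first absolute moments converge to those above. Thus matching fails although all kurtosis signs agree.

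The next theorem shows that the restrictions on the scores are needed as well.

**Theorem 11.** *Matching can fail in each of the following situations, with no Gaussian source.*

*(a) There are two strongly sub-Gaussian sources and a common strongly sub-Gaussian model density, whose score is convex on $(0,\infty)$.*

*(b) We have $n=3$ and $m=1$, and all hypotheses of Theorem 8 hold except that $G_1$ is not sigmoidal.*

**Proof.** (a) Let $s_1$ have a density proportional to $e^{-ct^4}$, and let $s_2$ be uniform, both with variance one. For $p>2$, define $R$ by $R^2=(\mathbb E|s_1|^p)^{1/p}$. Since $s_1$ is unbounded, $R\to\infty$ as $p\to\infty$. Take

$$
G_1(t)=G_2(t)=t^2/2+|t/R|^p .
$$

Suppose that a separating matrix has entries of absolute value $a$ on $s_1$ and $b$ on $s_2$. Since $x^p\ge\log x$, we have

$$
L(W)\ge(aR)^p-\log a+b^2/2-\log b\ge\log R+\tfrac12 .
$$

Now take the rows $(a,b)$ and $(-a,b)$, with $a=0.9/R$ and $b=1/\sqrt2$. Since $|s_2|\le\sqrt3$, the $L^p$ norm of each output divided by $R$ is at most $0.9+\sqrt{3/2}\,/R$. Therefore

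$$
\begin{aligned}
L(W)&\le a^2+b^2+2\bigl(0.9+\sqrt{3/2}\,/R\bigr)^p-\log(2ab)\\
&=\log R+\tfrac12-\log(0.9\sqrt2)+o(1).
\end{aligned}
$$

Since $0.9\sqrt2>1$, matching fails for large $p$.

(b) Let $s_2$ and $s_3$ be uniform with variance one, and put $T_\pm=(s_2\pm s_3)/\sqrt2$. The density of $T_+$ at zero is $1/\sqrt6>1/\sqrt{2\pi}$. It therefore exceeds the standard Gaussian density on some interval $[-\delta,\delta]$, and

$$
\mathbb E\min(T_+^2,\rho^2)<\mathbb E\min(Z^2,\rho^2)\qquad(0<\rho\le\delta).
$$

Take the super-Gaussian model $G_1(t)=t^2/2+\min(t^2,r^2)$. Its second term lies in $[0,r^2]$, so any scale $\lambda$ that attains $H_1(Z)$ tends to one as $r\to0$. Fix $r$ so small that $r/\lambda\le\delta$. Using this scale for $T_+$ gives $N_1(T_+)<1$. In contrast, Lemma 6 gives $N_1(s_2)=N_1(s_3)\ge1$.

Let $s_1=\tau Z$, where $\tau>0$ is independent of the other variables and $\tau^2=1\pm\eta$ with equal probabilities. This source is strongly super-Gaussian. Conditioning on $\tau$ gives $H_1(s_1)\ge H_1(Z)+\mathbb E\log\tau$, that is, $N_1(s_1)\ge\sqrt{1-\eta^2}$. We can thus fix $\eta>0$ so that

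$$
N_1(T_+)<\min_jN_1(s_j). \tag{10}
$$

Finally, take $G_2=G_3=|t|^p$. For an orthogonal matrix with outputs $y_1,y_2,y_3$, optimizing the scales of the rows gives the value

$$
\sum_iH_i(Z)+\frac12\sum_i\log N_i(y_i).
$$

As $p\downarrow2$, the entropy powers $N_2$ and $N_3$ of $s_1,s_2,s_3$, and $T_-$ all tend to one. By (10), for $p$ close to $2$ the outputs $(T_+,T_-,s_1)$ give a smaller value than every ordering of the sources. ∎

## 5. Conclusion

We have proved the one-bit-matching conjecture for the global optimum of the exact likelihood, with the types understood in the strong sense and with sigmoidal and power scores. For purely super-Gaussian sources, no restriction on the super-Gaussian models is needed. The proof rests on an entropy power inequality that remains valid under a wrong model density.

We have also shown that the unrestricted conjecture is false. Once two sources are sub-Gaussian, models of the correct types can prefer a mixture to every separating solution; see Table 1.

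Theorem 8 concerns global optima and symmetric sources. It makes no claim about local minima of (1). It also does not cover the sub-Gaussian score $t-\tanh t$ of Lee et al. (1999), which is not a power. By Theorem 11(a), a proof for that score would have to use more than its convexity.

## Appendix A. Proof of Lemma 1

In both parts, the kernel is smooth on its support and vanishes at the endpoints. Since the other factor is continuous, we may apply Leibniz's rule twice.

(a) Let

$$
K(t)=k(t^2)=\int_{t-r}^{t+r}\bigl(r^2-(z-t)^2\bigr)q(z^2)\,dz,
$$

and put $v_0=(t-r)^2$ and $v_1=(t+r)^2$. Then

$$
\begin{aligned}
K'(t)&=\int_{t-r}^{t+r}2(z-t)\,q(z^2)\,dz,\\
K''(t)&=2r\bigl(q(v_0)+q(v_1)\bigr)-2\int_{t-r}^{t+r}q(z^2)\,dz .
\end{aligned}
$$

By the chain rule,

$$
4t^3k''(t^2)=tK''(t)-K'(t)=2rt\bigl(q(v_0)+q(v_1)\bigr)-\int_{t-r}^{t+r}2z\,q(z^2)\,dz .
$$

The last integral equals $\int_{v_0}^{v_1}q$, and $v_1-v_0=4rt$. This proves (a).

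(b) Let

$$
K(a)=k(\cos a)=\int_{a-\beta}^{a+\beta}\bigl(\cos(\theta-a)-\cos\beta\bigr)Q(\cos\theta)\,d\theta,
$$

and put $v_0=\cos(a+\beta)$ and $v_1=\cos(a-\beta)$. Then

$$
\begin{aligned}
K'(a)&=\int_{a-\beta}^{a+\beta}\sin(\theta-a)\,Q(\cos\theta)\,d\theta,\\
K''(a)&=\sin\beta\,\bigl(Q(v_0)+Q(v_1)\bigr)-\int_{a-\beta}^{a+\beta}\cos(\theta-a)\,Q(\cos\theta)\,d\theta .
\end{aligned}
$$

By the chain rule and the addition formula for the sine,

$$
\begin{aligned}
\sin^3\!a\;k''(\cos a)&=K''(a)\sin a-K'(a)\cos a\\
&=\sin a\sin\beta\,\bigl(Q(v_0)+Q(v_1)\bigr)-\int_{a-\beta}^{a+\beta}\sin\theta\;Q(\cos\theta)\,d\theta .
\end{aligned}
$$

The last integral equals $\int_{v_0}^{v_1}Q$, and $v_1-v_0=2\sin a\sin\beta>0$. This proves (b). ∎
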